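\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\iprod}[1]{\langle #1\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bg}{\mathrm{top}}
\newcommand{\sm}{\mathrm{bot}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Principal Subspace Recovery\\ under Adversarial Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
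\maketitle

\begin{abstract}
Awasthi, Chen and Vijayaraghavan showed that the top-$r$ principal subspace of a Gaussian can be estimated in polynomial time after an adversary has moved every sample by $\delta$ in $\ell_q$ norm. The error is governed by the $q\to2$ operator norm of the projector onto the subspace.

We give a short, self-contained proof of their theorem. We work with the square root of the objective of their convex program, so that the adversary is removed by the triangle inequality. The covariance guarantee, originally obtained from a separate theorem with its own concentration inequality and fresh samples, becomes a deterministic consequence of the robustness of the output. The only concentration inequality we use is a scalar $\chi^2$ tail bound. All constants are explicit, and sample splitting is not needed.
\end{abstract}

\section{Introduction}

Much of robust statistics concerns data in which a few points are arbitrary and the rest are clean. Rounding to low precision produces errors of the opposite kind, and so do some data poisoning attacks: every point is wrong, but only slightly in each coordinate. In high dimensions this is enough to defeat ordinary PCA, since an error of $\delta$ in each of $n$ coordinates can create a direction of variance $\delta^2n$. Awasthi, Chen and Vijayaraghavan~\cite{ACV} identified a parameter of the principal subspace that controls the damage, and gave an efficient estimator. The purpose of this paper is to simplify the proof of their main theorem.

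\paragraph{Adversarial Perturbation model.}
Fix $q\in[2,\infty]$ and $\delta\ge0$. The input is produced in two stages.
\begin{enumerate}
\item Independent vectors $A_1,\dots,A_m\in\R^n$ are drawn from an unknown Gaussian $\calN(\mu,\Sigma^*)$.
\item An adversary who knows all of them replaces each $A_j$ by some $\wt A_j$ with $\norm{\wt A_j-A_j}_q\le\delta$.
\end{enumerate}
We collect the samples as columns and call $\wt A$ a \emph{$\delta$-perturbation} of $A$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $\Sigma^*$, and fix $1\le r<n$ with $\theta:=\lambda_r-\lambda_{r+1}>0$. The task is to estimate the projector $\Pi^*$ onto the top $r$ eigenvectors and the matrix $\Sigma_\bg=\Pi^*\Sigma^*\Pi^*$. We write $\Sigma_\sm=\Sigma^*-\Sigma_\bg$.

\paragraph{Warm up: a single direction.}
Take $\mu=0$ and $q=\infty$, and fix a vector $v$. The adversary changes the empirical variance $\norm{A^\top v}_2^2/m$ by an amount that depends on how the perturbations are correlated with the data. The empirical \emph{standard deviation} $\norm{A^\top v}_2/\sqrt m$ is easier to handle. By the triangle inequality it changes by at most $\delta\norm v_1$, whatever the data may be. Variance and standard deviation have the same maximizers. So among directions of small $\ell_1$ norm, the best one for the corrupted data is nearly the best one for the clean data.

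\paragraph{Robustness Parameter $\kappa$.}
For subspaces, the role of $\norm v_1$ is played by
\[
\norm{\Pi^*}_{q\to2}=\max_{\norm y_q\le1}\norm{\Pi^*y}_2 .
\]
As in \cite{ACV}, the algorithm is given a number $\kappa\ge\norm{\Pi^*}_{q\to2}$. It is not given $\delta$ or the eigenvalues.

\subsection{Our Results}

We give a new proof of the following result, which appears as Theorems 1.2 and 3.1 of \cite{ACV}.

\begin{theorem}[Algorithm]\label{thm:intro}
There are an absolute constant $C$ and a polynomial time algorithm with the following guarantee in the Adversarial Perturbation model. Let $\eps>0$, and suppose that
\[
\kappa\delta\le\frac{\theta}{C\sqrt{r\lambda_1}}
\qquad\text{and}\qquad
m\ge Cr^2\kappa^4\cdot\frac{\lambda_1^2}{\theta^2}\cdot\frac{n^{4/q}\log n}{\eps^2}.
\]
With probability at least $0.99$, the algorithm returns a rank-$r$ projector $\wh\Pi$ with $\norm{\wh\Pi}_{q\to2}\le3\kappa$, and a matrix $\wh\Sigma_\bg$ supported on its range, such that
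\[
\norm{\wh\Pi-\Pi^*}_F^2\le\eps_1:=O\Big(\frac{\sqrt{r\lambda_1}\,\kappa\delta}{\theta}\Big)+\eps
\qquad\text{and}\qquad
\norm{\wh\Sigma_\bg-\Sigma_\bg}_F^2=O(\lambda_1^2\eps_1+\lambda_1\kappa^2\delta^2).
\]
\end{theorem}

Section~\ref{sec:upper} proves this for $\eps\le1$, for the algorithm of \cite{ACV} itself, with or without sample splitting. The original proof also needs $\eps=O(1)$ in order to bound $\norm{\wh\Pi}_{q\to2}$. Appendix~\ref{app:large} covers all larger $\eps$ by a small change to the rounding. One of the two statements in \cite{ACV} omits a necessary sampling term from the covariance bound; see Remark~\ref{rem:statement}.

\paragraph{Discussion of the proof.}
We keep the usual plan of comparing the optimum $X$ of a convex program with $\Pi^*$ and then rounding. The savings are in three places.
\begin{enumerate}
\item The original proof expands the error matrix $\frac1m\wt A\wt A^\top-\Sigma^*$ into three parts and bounds each over the feasible set. Its key technical lemma treats the part in which the perturbations multiply the data \cite[Lemmas 3.2 and 3.3]{ACV}. We never form this matrix. The warm-up argument applies to the convex program and shows that $X$ is nearly optimal for the clean data.
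\item The accuracy and the robustness of $\wh\Pi$ are both read off from one inequality, $\wh\Pi\preceq2X$.
\item The original covariance bound rests on a second probabilistic argument, which uses spectral norm concentration on a second batch of samples \cite[Theorem 3.5, Appendices D.3 and E.1]{ACV}. We need none of it. Every unit vector in the range of $\wh\Pi$ has small dual norm, so the entrywise estimate already used for the subspace controls the sample covariance on that range.
\end{enumerate}
The last change also avoids a difficulty with sample splitting. The adversary sees both batches, so a projector computed from the first can depend on the second. Our estimate holds for all robust projectors at once and is unaffected by this dependence.

\paragraph{Comparison to Prior Work and Related Work.}
The theorem and the estimator are due to \cite{ACV}, and we know of no proof other than theirs. The convex program comes from Awasthi, Chatziafratis, Chen and Vijayaraghavan~\cite{ACCV}, as does the idea of proving robustness by dominating a projector by a multiple of $X$. The uncorrupted part of the argument follows Vu, Cho, Lei and Rohe~\cite{VCLR}. In particular, inequality~\eqref{eq:gap} is a form of the curvature lemma of \cite{VL,VCLR}. The one-line bound on $\norm{Y^{1/2}(\wt A-A)}_F$ in \eqref{eq:triangle} also occurs in \cite[Claim D.1]{ACV}, where it is used inside the expansion described above. We prove everything we use from these papers.

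Unsquared objectives are a familiar way to handle bounded perturbations in robust optimization. See Xu, Caramanis and Mannor~\cite{XCM} for regression, and He, Wang and Yang~\cite{HWY} for a max-min problem over a single sparse direction. The work of d'Orsi, Kothari, Novikov and Steurer~\cite{dKNS} derives resilience to entrywise perturbations from certificates for sparse eigenvalues. Its model has one sparse spike, whereas Theorem~\ref{thm:intro} allows general rank and covariance and requires a robust output.

\section{Preliminaries}

\paragraph{Norms.}
For a matrix $M$, we write $\norm M_q$ for the entrywise $\ell_q$ norm, $\norm M_F$ for the Frobenius norm and $\norm M$ for the spectral norm. The exponent $q^*$ is defined by $1/q+1/q^*=1$, and logarithms are natural. The inner product $\iprod{M,N}=\tr(M^\top N)$ is nonnegative when $M,N\succeq0$. The identity $UU^\top-VV^\top=(U-V)U^\top+V(U-V)^\top$ gives
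\begin{equation}\label{eq:gram}
\norm{UU^\top-VV^\top}_F\le(\norm U+\norm V)\,\norm{U-V}_F .
\end{equation}

\paragraph{Robust projections.}
All projectors are orthogonal. A projector $P$ is \emph{$K$-robust} if $\norm P_{q\to2}\le K$. In that case every unit vector $v$ in its range satisfies $\iprod{v,y}=\iprod{v,Py}\le K\norm y_q$ for all $y$. Hence
\begin{equation}\label{eq:robust}
\norm v_{q^*}\le K,\qquad \norm{vv^\top}_{q^*}\le K^2,\qquad \norm P_{q^*}\le K^2\rank(P),
\end{equation}
where the last bound follows by summing over an orthonormal basis. The first bound shows that $\kappa\ge1$.

\section{Computational Upper Bound}\label{sec:upper}

We may assume $\mu=0$. Indeed, subtracting the samples in pairs and dividing by $\sqrt2$ gives a $\sqrt2\delta$-perturbation of independent draws from $\calN(0,\Sigma^*)$.

Let $A$ and $A'$ each have $m$ independent $\calN(0,\Sigma^*)$ columns, and let $\wt A$ and $\wt A'$ be $\delta$-perturbations of them. We assume nothing about the joint law of $A$ and $A'$. They are disjoint batches in \cite{ACV}, but one may equally use the same batch twice. Put $S=\frac1mAA^\top$, and define $S'$, $\wt S$ and $\wt S'$ in the same way.

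The convex program maximizes $\iprod{\wt S,X}$ under the constraints
\[
\calF=\Big\{X:\ 0\preceq X\preceq I,\quad \tr X\le r,\quad \norm X_{q^*}\le r\kappa^2,\quad y^\top Xy\le4\kappa^2\norm y_q^2\ \text{ for all }y\Big\}.
\]
The last constraint says that $\norm X_{q\to q^*}\le4\kappa^2$. The factor $4$ leaves room for the approximate separation oracle used in \cite{ACV}. By \eqref{eq:robust}, $\calF$ contains every $\kappa$-robust projector $\Pi$ of rank $r$. We do not need an exact maximizer: call $X\in\calF$ a \emph{solution} if $\iprod{\wt S,X}\ge\iprod{\wt S,\Pi}$ for all such $\Pi$.

\begin{algorithm}[H]
\caption{The estimator of \cite{ACV}}\label{alg}
\begin{algorithmic}[1]
\State Find a solution $X$.
\State Let $\wh\Pi$ be the projector onto the top $r$ eigenvectors of $X$.
\State Return $\wh\Pi$ and $\wh\Sigma_\bg=\wh\Pi\,\wt S'\,\wh\Pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
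Let $q\in[2,\infty]$, $\norm{\Pi^*}_{q\to2}\le\kappa$ and $0<\eps\le1$. Suppose that
\begin{equation}\label{eq:hyp}
\kappa\delta\le\frac{\theta}{100\sqrt{r\lambda_1}}
\qquad\text{and}\qquad
m\ge200^2\,r^2\kappa^4\cdot\frac{\lambda_1^2}{\theta^2}\cdot\frac{n^{4/q}\log n}{\eps^2}.
\end{equation}
With probability at least $0.99$, the following holds for all $\delta$-perturbations $\wt A,\wt A'$ and all solutions $X$. The matrix $\wh\Sigma_\bg$ has rank $r$, the projector $\wh\Pi$ onto its range is $3\kappa$-robust, and
\begin{align}
\norm{\wh\Pi-\Pi^*}_F^2&\le\eps_1:=\frac{100\sqrt{r\lambda_1}\,\kappa\delta}{\theta}+\eps,\label{eq:subspace}\\
\norm{\wh\Sigma_\bg-\Sigma_\bg}_F&\le2\lambda_1\norm{\wh\Pi-\Pi^*}_F+12\sqrt{\lambda_1}\,\kappa\delta+\frac{\theta\eps}{2\sqrt r}.\label{eq:cov}
\end{align}
\end{theorem}

The last term of \eqref{eq:cov} is at most $\lambda_1\sqrt\eps$, so squaring gives the covariance bound of Theorem~\ref{thm:intro}.

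We use two standard facts. The first is the only probabilistic input, and the second is needed only for the running time. They are proved in Appendices~\ref{app:conc} and~\ref{app:solve}.

\begin{lemma}\label{lem:conc}
For $0<t<1$, we have $\norm{S-\Sigma^*}_\infty\le t\lambda_1$ with probability at least $1-2n^2e^{-mt^2/8}$.
\end{lemma}

\begin{lemma}\label{lem:solve}
A solution can be found, up to an additive error $\xi$ in the objective, in time polynomial in the input size and $\log(1/\xi)$.
\end{lemma}

The proof below takes $\xi=0$. Its constants leave room for numerical error, as we check in Appendix~\ref{app:solve}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the data so that $\lambda_1=1$, and hence $\theta\le1$. Put $\beta=\theta\eps/(20r)\le1/10$. Apply Lemma~\ref{lem:conc} to $S$ and $S'$ with $t=\beta/(\kappa^2n^{2/q})$, for which $mt^2\ge100\log n$. Outside an event of probability at most $4n^{-10}<0.01$, we obtain
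\begin{equation}\label{eq:event}
\norm{S-\Sigma^*}_q\le\beta/\kappa^2\qquad\text{and}\qquad\norm{S'-\Sigma^*}_q\le\beta/\kappa^2 .
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\emph{Step 1: $X$ is close to $\Pi^*$.}
For $Y\in\calF$ let $f(Y)=\iprod{S,Y}^{1/2}=\norm{Y^{1/2}A}_F/\sqrt m$, and define $\wt f$ likewise from $\wt A$. By the last constraint of $\calF$, each column of $Y^{1/2}(\wt A-A)$ has length at most $2\kappa\delta$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
|\wt f(Y)-f(Y)|\le\norm{Y^{1/2}(\wt A-A)}_F/\sqrt m\le2\kappa\delta .
\end{equation}
Since $\wt f(X)\ge\wt f(\Pi^*)$, it follows that $f(\Pi^*)-f(X)\le4\kappa\delta$.

By H\"older's inequality and \eqref{eq:event}, $|f(Y)^2-\iprod{\Sigma^*,Y}|\le r\beta$ for $Y\in\calF$. In particular $f(\Pi^*)^2\le2r$. Using $a^2-b^2\le2a(a-b)$, we get
\[
\iprod{\Sigma^*,\Pi^*-X}\le f(\Pi^*)^2-f(X)^2+2r\beta\le8\sqrt{2r}\,\kappa\delta+\theta\eps/10 .
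\]
Let $\ell=\iprod{\Pi^*,I-X}$. Because $\tr X\le r$, we also have $\iprod{I-\Pi^*,X}\le\ell$. Now $\Sigma_\bg\succeq\lambda_r\Pi^*$ and $\Sigma_\sm\preceq\lambda_{r+1}(I-\Pi^*)$, so
\begin{equation}\label{eq:gap}
\iprod{\Sigma^*,\Pi^*-X}=\iprod{\Sigma_\bg,I-X}-\iprod{\Sigma_\sm,X}\ge\theta\ell .
\end{equation}
The last two displays give
\begin{equation}\label{eq:ell}
\ell\le12\sqrt r\,\kappa\delta/\theta+\eps/10\le\eps_1/8 .
\end{equation}

\medskip\noindent\emph{Step 2: rounding.}
The hypotheses imply $\eps_1\le2$, so $\ell\le1/4$. Every unit vector $v$ in the range of $\Pi^*$ has $v^\top(I-X)v\le\ell$. By Courant--Fischer, the top $r$ eigenvalues of $X$ are therefore at least $1-\ell\ge1/2$, and so
\[
\wh\Pi\preceq2X .
\]
Taking inner products with $yy^\top$ and with $I-\Pi^*$ gives
\[
\norm{\wh\Pi y}_2^2\le8\kappa^2\norm y_q^2
\qquad\text{and}\qquad
\norm{\wh\Pi-\Pi^*}_F^2=2\iprod{I-\Pi^*,\wh\Pi}\le4\ell .
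\]
Thus $\wh\Pi$ is $3\kappa$-robust and \eqref{eq:subspace} holds.

\medskip\noindent\emph{Step 3: the covariance.}
Let $M=\wh\Pi(S'-\Sigma^*)\wh\Pi$. By H\"older's inequality, \eqref{eq:robust} and \eqref{eq:event}, every unit vector $v$ in the range of $\wh\Pi$ has $|v^\top Mv|\le9\beta$. Hence $\norm M\le9\beta\le1$ and $\norm M_F\le9\beta\sqrt r\le\theta\eps/(2\sqrt r)$.

Put $U=\wh\Pi\wt A'/\sqrt m$ and $V=\wh\Pi A'/\sqrt m$. Robustness gives $\norm{U-V}_F\le3\kappa\delta\le0.03$. Since $VV^\top=\wh\Pi\Sigma^*\wh\Pi+M$, we have $\norm V\le\sqrt2$, and hence $\norm U\le2$. Write
\[
\wh\Sigma_\bg-\Sigma_\bg=(\wh\Pi\Sigma^*\wh\Pi-\Pi^*\Sigma^*\Pi^*)+(UU^\top-VV^\top)+M .
\]
Apply \eqref{eq:gram} to the pair $\wh\Pi(\Sigma^*)^{1/2},\,\Pi^*(\Sigma^*)^{1/2}$ and to the pair $U,V$. The two brackets have Frobenius norms at most $2\norm{\wh\Pi-\Pi^*}_F$ and $12\kappa\delta$, which proves \eqref{eq:cov}.

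Finally, a unit vector $v$ in the range of $\wh\Pi$ has $v^\top(I-\Pi^*)v\le\iprod{I-\Pi^*,\wh\Pi}\le2\ell\le1/2$. Therefore $\norm{V^\top v}_2^2\ge\lambda_r/2-9\beta\ge\theta/20>(3\kappa\delta)^2$, and so $U^\top v\ne0$. Thus $\wh\Sigma_\bg=UU^\top$ has the same range as $\wh\Pi$.
\end{proof}

\begin{remark}[The two statements in \cite{ACV}]\label{rem:statement}
Theorem~1.2 of \cite{ACV} states the covariance bound as we do in Theorem~\ref{thm:intro}. Theorem~3.1 there has $\norm{\wh\Pi-\Pi^*}_F^2$ in place of its upper bound $\eps_1$. Read literally, that version is false. For $\Sigma^*=e_1e_1^\top$, $r=\kappa=1$ and $\delta=0$, the algorithm finds $\Pi^*$ exactly, so the claimed bound is zero. But the empirical variance differs from $1$ almost surely. Inequality~\eqref{eq:cov} is that version with a sampling term restored. It implies the literal version whenever $\eps=O(\sqrt{r\lambda_1}\,\kappa\delta/\theta)$, that is, whenever the adversarial term dominates $\eps_1$.
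\end{remark}

\begin{thebibliography}{99}

\bibitem{ACCV}
P.~Awasthi, V.~Chatziafratis, X.~Chen and A.~Vijayaraghavan.
Adversarially robust low dimensional representations.
In \emph{COLT}, 2021. arXiv:1911.13268.

\bibitem{ACV}
P.~Awasthi, X.~Chen and A.~Vijayaraghavan.
Estimating principal components under adversarial perturbations.
In \emph{COLT}, 2020. arXiv:2006.00602. Statement numbers refer to the arXiv version.

\bibitem{dKNS}
T.~d'Orsi, P.~K. Kothari, G.~Novikov and D.~Steurer.
Sparse PCA: algorithms, adversarial perturbations and certificates.
In \emph{FOCS}, 2020. arXiv:2011.06585.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HWY}
Y.~He, G.~Wang and Y.~Yang.
Sparse principal component analysis with non-oblivious adversarial perturbations.
arXiv:2411.05332, 2024.

\bibitem{NY}
A.~Naor and P.~Youssef.
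Restricted invertibility revisited. arXiv:1601.00948, 2016.

\bibitem{Tropp}
J.~A. Tropp.
Column subset selection, matrix factorization, and eigenvalue optimization.
In \emph{SODA}, 2009. arXiv:0806.4404.

\bibitem{VCLR}
V.~Q. Vu, J.~Cho, J.~Lei and K.~Rohe.
Fantope projection and selection: a near-optimal convex relaxation of sparse PCA.
In \emph{NIPS}, pages 2670--2678, 2013.

\bibitem{VL}
V.~Q. Vu and J.~Lei.
Minimax sparse principal subspace estimation in high dimensions.
\emph{Annals of Statistics}, 41(6):2905--2947, 2013.

\bibitem{Wain}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{XCM}
H.~Xu, C.~Caramanis and S.~Mannor.
Robust regression and Lasso. In \emph{NIPS}, 2008.

\end{thebibliography}

\appendix

\section{Entrywise Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For $0<t<1$ we have $\Pr[\,|\chi^2_m/m-1|\ge t\,]\le2e^{-mt^2/8}$ \cite[Chapter 2]{Wain}. For fixed $w$, the variable $w^\top Sw$ is distributed as $(w^\top\Sigma^*w)\chi^2_m/m$. Up to sign there are $n^2$ nonzero vectors $w=e_i\pm e_j$. With the stated probability, all of them satisfy $|w^\top(S-\Sigma^*)w|\le t\,w^\top\Sigma^*w$. Polarization then gives $4|(S-\Sigma^*)_{ij}|\le2t(\Sigma^*_{ii}+\Sigma^*_{jj})\le4t\lambda_1$.
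\end{proof}

\section{Solving the Convex Program}\label{app:solve}

We use the formulation with a diagonal matrix from \cite{ACCV}. Its validity is the classical Grothendieck--Pietsch factorization, whose standard Gaussian proof we include. See \cite{Tropp,NY} for the case $q=\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $p$ be the exponent dual to $q/2$. Introduce a variable $d\in\R^n$, and replace the last constraint of $\calF$ by
\[
X\preceq\Diag(d),\qquad\norm d_p\le2\kappa^2 .
\]
By H\"older's inequality these imply $y^\top Xy\le2\kappa^2\norm y_q^2$, so every feasible $X$ lies in $\calF$. Each constraint can now be separated by computing an eigenvector or a subgradient of a vector norm. The feasible region has radius $\mathrm{poly}(n,\kappa)$ and contains a ball of radius $1/\mathrm{poly}(n)$ around $X=I/(2n)$, $d=(1/n,\dots,1/n)$. So the ellipsoid method~\cite{GLS} finds a feasible point within $\xi$ of the optimum in the stated time.

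It remains to find a suitable $d$ for each $\kappa$-robust projector $\Pi$. Let $Y=WW^\top$ be any positive semidefinite matrix and put $Z=\Pi W$. Let $w,z\in\R^n$ list the Euclidean lengths of the rows of $W$ and $Z$. For a standard Gaussian vector $g$ we have $z_i=\sqrt{\pi/2}\;\E|(Zg)_i|$, and $Zg$ lies in the range of $\Pi$. By Jensen's inequality and \eqref{eq:robust},
\[
\norm z_{q^*}\le\sqrt{\pi/2}\;\E\norm{Zg}_{q^*}\le\sqrt2\,\kappa\,\E\norm{Zg}_2\le\sqrt2\,\kappa\norm Z_F .
\]
Also $\norm Z_F^2=\iprod{W,Z}\le\norm w_q\norm z_{q^*}$. Since $w_i^2=Y_{ii}$, we conclude that
\[
\iprod{\Pi,Y}=\norm Z_F^2\le2\kappa^2\norm w_q^2=\max_{\norm d_p\le2\kappa^2}\iprod{\Diag(d),Y}.
\]
By the minimax theorem, a single $d$ in this ball works for all $Y\succeq0$ of trace one. For that $d$ we have $\Pi\preceq\Diag(d)$.
\end{proof}

\paragraph{Numerical accuracy.}
The choice $\xi=\max_i\wt S_{ii}/(2m)$, which is computable from the data, is enough. (If it is zero, every feasible point is a solution.) With $\lambda_1=1$, the event \eqref{eq:event} gives $\wt S_{ii}\le(\sqrt{1+\beta}+\delta)^2\le2$. So $\xi\le1/m$ and $\wt f(X)\ge\wt f(\Pi^*)-m^{-1/2}$. This adds at most $2\sqrt{2r/m}/\theta\le\eps/40$ to the middle expression in \eqref{eq:ell}. The conclusion $\ell\le\eps_1/8$, which is all that is used later, still holds.

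\section{Large Values of $\eps$}\label{app:large}

We complete the proof of Theorem~\ref{thm:intro} by treating $\eps>1$ under the hypotheses \eqref{eq:hyp}. In this range we claim only that $\wh\Sigma_\bg$ is supported on the range of $\wh\Pi$, as in Theorem~\ref{thm:intro} and \cite[Theorem 1.2]{ACV}. For very large $\eps$ the hypotheses allow $m<r$, and then no empirical covariance has rank $r$.

The projector $\Pi_0$ onto the first $r$ coordinates is $\kappa$-robust. To see this, take a vertex $v$ of the $r$-dimensional polytope $\mathrm{range}(\Pi^*)\cap[-1,1]^n$. At least $r$ of its coordinates are $\pm1$, so $s:=\norm v_2^2\ge r$. Since $|v_i|\le1$, we have $\norm v_q\le s^{1/q}$. Hence
\[
\kappa\ge\norm v_2/\norm v_q\ge r^{1/2-1/q}=\norm{\Pi_0}_{q\to2}.
\]
If $\eps>2r$, the output $\wh\Pi=\Pi_0$, $\wh\Sigma_\bg=0$ already satisfies Theorem~\ref{thm:intro}.

If $\eps\le2r$, then still $\beta\le1/10$, so \eqref{eq:event} and Step~1 are unchanged. Round as follows. Among the top $r$ eigenvectors of $X$, discard those with eigenvalue below $1/2$. Say there are $k$ of these, and let $P$ project onto the other $r-k$. Choose a projector $Q\preceq\Pi_0$ of rank $k$ with $PQ=0$, which is possible by counting dimensions, and set $\wh\Pi=P+Q$. When $\eps\le1$, Step~2 shows that $k=0$, so this agrees with Algorithm~\ref{alg}.

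We have $P\preceq2X$, so $\wh\Pi\preceq2X+\Pi_0$ and $\wh\Pi$ is $3\kappa$-robust. The top $r$ eigenvalues of $X$ are at most $1$, and their sum is at least $\iprod{\Pi^*,X}=r-\ell$. Hence $k\le2\ell$, and
\[
\norm{\wh\Pi-\Pi^*}_F^2=2\iprod{I-\Pi^*,P+Q}\le2(2\ell+k)\le8\ell\le\eps_1 .
\]
The proof of \eqref{eq:cov} in Step~3 applies to any $3\kappa$-robust projector of rank $r$ once $\beta\le1/10$. The last term of \eqref{eq:cov} is still at most $\lambda_1\sqrt\eps$, and Theorem~\ref{thm:intro} follows. \qed

\end{document}
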